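# Shared Components of Unpaired Linear Mixtures: A Sharp Identifiability Threshold without Modality Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two modalities are linear mixtures of shared and private components, one may hope to extract the shared part without paired samples. Timilsina, Shrestha and Fu proved that distribution matching does so under a "modality variability" assumption, provided the shared components are independent or have rectangular support. We show that generic models need none of these assumptions, and we determine exactly how many moments must be matched. With $k$ shared and $r$ private dimensions in total, three moments generically identify the shared components if and only if $r<(k^2+5)/6$. We find the corresponding threshold at every higher order. From order four on, the same bound removes the private components for every law of the shared ones, under arbitrary generic dependence. We also obtain root-$T$ recovery from $T$ samples, and a uniform equivalence between the unpaired third-moment loss and the paired CCA loss for random cumulants. Finally, for an explicit class of shared laws and $r<k$, we give a necessary and sufficient condition that covers all independent private components.

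## 1 Introduction

Measurements of one phenomenon by different sensors contain a common part and a sensor-specific part. If the mixing is linear and the samples are paired, canonical correlation analysis (CCA) recovers the common part up to an invertible matrix [2]. In single-cell biology or word translation, however, one often sees only the two marginal distributions. This paper asks: *exactly how much must be known about these marginals to determine the shared components?*

**Existing Studies.** The work [3] treats unpaired linear mixtures whose latent coordinates are all independent. The work [4] allows dependence, but has no private components. The closest result is Theorem 1 of Timilsina, Shrestha and Fu [1], who named the problem *unaligned shared component analysis* (SCA). Their conditions are sufficient and concern population distributions. They leave necessary conditions and finite samples open. Later nonlinear content-style results [5, 6] still assume variability across domains.

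**Contributions.** We keep the model of [1] and prove the following.

*(i) A Sharp Threshold.* For all dimensions and every order $m\ge3$, we decide whether matching $m$ moments generically identifies the shared components (Theorem 1). As a consequence, for generic private components the criterion of [1] succeeds exactly when the shared law has no linear symmetry. It also reveals the shared dimension (Corollary 1).

*(ii) Stability.* Below the threshold, the recovery error is at most a constant times the moment mismatch, which gives a parametric rate. For random third cumulants we obtain explicit two-sided bounds, valid up to a polylogarithmic factor from the threshold (Theorem 2).

*(iii) Exact Conditions under Additional Structure.* For "rigid" shared laws and independent private components, we replace modality variability by a necessary and sufficient condition on one-dimensional marginals (Theorem 3). We also show that each aligned pair raises the threshold by exactly one (Theorem 4).

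**Notation.** See Appendix A.

## 2 Background

**Generative Model.** We observe the two marginal laws of

$$x^{(q)}=A^{(q)}z^{(q)},\qquad z^{(q)}=(c,p^{(q)}),\qquad q=1,2. \tag{1}$$

The shared vector, or *content*, is $c\in\mathbb R^k$. The private vectors are $p^{(q)}\in\mathbb R^{r_q}$. The unknown matrices $A^{(q)}$ have full column rank. Put $r=r_1+r_2$ and $n=k+r$. Unless stated otherwise, no independence is assumed within or between the blocks.

As in [1], the variables are centered and $c$ has nonsingular covariance. We whiten $c$ and replace $p^{(q)}$ by its whitened residual after linear regression on $c$, dropping redundant coordinates. These changes are absorbed by $A^{(q)}$. Thus each $z^{(q)}$ has identity covariance without loss of generality.

**Distribution Matching.** The criterion of [1] seeks matrices $Q^{(1)},Q^{(2)}$ with $k$ rows such that

$$Q^{(1)}x^{(1)}\overset d=Q^{(2)}x^{(2)},\qquad \operatorname{Cov}(Q^{(q)}x^{(q)})=I. \tag{2}$$

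Write $Q^{(q)}A^{(q)}=[\Theta^{(q)},\Xi^{(q)}]$, so that the output is $\Theta^{(q)}c+\Xi^{(q)}p^{(q)}$. We call a solution *private-free* if both $\Xi^{(q)}$ vanish. We call it *correct* if also $\Theta^{(1)}=\Theta^{(2)}$. A correct solution returns the same vector $\Theta c$ from either modality, as CCA does.

**Existing Result and Remaining Gap.** A *stripe* is the sum of a $k$-simplex with a vertex at the origin and an $r_q$-dimensional subspace other than the private one. Modality variability concerns every pair of stripes, one for each modality, that are not both null. It requires some common dilation of the pair to have unequal probabilities.

Theorem 1 of [1] derives from this that all solutions of (2) are private-free. To conclude that they are correct, it assumes that $c$ has independent non-Gaussian coordinates or rectangular support. It also assumes that the coordinates are asymmetric and that no two agree in law after scaling. These assumptions serve to make the group

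$$\operatorname{Aut}(c)=\{O\in O(k):Oc\overset d=c\}$$

trivial. The theorem does not say whether identifiability is typical, whether finitely many statistics suffice, or whether an approximate match is approximately correct.

## 3 Proposed Approach

**Problem Formulation.** Fix $m\ge3$ and assume finite $m$th moments. We relax (2) to

$$\mathbb E\,(Q^{(1)}x^{(1)})^{\otimes j}=\mathbb E\,(Q^{(2)}x^{(2)})^{\otimes j}\quad(3\le j\le m),\qquad \operatorname{Cov}(Q^{(q)}x^{(q)})=I. \tag{3}$$

Every solution of (2) solves (3), so a guarantee for (3) is also one for (2).

Stack the latent variables as $z=(c,p^{(1)},p^{(2)})\in\mathbb R^n=\mathcal C\oplus\mathcal P_1\oplus\mathcal P_2$, and set $E_q=\mathcal C\oplus\mathcal P_q$. The covariance constraint says that $Q^{(q)}x^{(q)}=U_q^\top z$ for a linear isometry $U_q:\mathbb R^k\to E_q$. Every such isometry arises, because $A^{(q)}$ has full column rank. Since $E_1\cap E_2=\mathcal C$, a solution is correct exactly when $U_1=U_2$.

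With $\kappa_j$ denoting the $j$th cumulant, define

$$F_q(t)=\sum_{j=3}^m\kappa_j(t^\top z),\qquad t\in E_q.$$

The polynomials $F_1,F_2$ have the same restriction $f$ to $\mathcal C$, which records the cumulants of $c$. Let $\mathcal F$ be the vector space of all pairs $F=(F_1,F_2)$ of polynomials with terms of degrees $3,\dots,m$ that agree on $\mathcal C$. Let $\mathcal F(f)$ be the affine subspace where the restriction is $f$. Then (3) reads

$$\Phi_F(U):=F_1\circ U_1-F_2\circ U_2=0. \tag{4}$$

A property is *generic* in an affine space if it holds outside a proper algebraic subset. It then holds on an open dense set of full measure. The next lemma shows that $\mathcal F$ and $\mathcal F(f)$ are the appropriate parameter spaces.

**Lemma 1.** *Suppose $z$ has a density, and let $F$ be its cumulant pair. Every element of $\mathcal F$ near $F$ is realized by a model (1). Every element of $\mathcal F(f)$ near $F$ is realized by a model with the same law of $c$.*

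**Identifiability.** Equation (4) consists of $N(k)$ scalar equations, where

$$N(s)=\sum_{j=3}^m\binom{s+j-1}{j}.$$

Modulo a common rotation of the outputs, there are $kr+\binom k2$ unknowns. The two counts are equal when $r$ equals

$$\rho_m(k)=\frac{N(k)}k-\frac{k-1}2.$$

In particular,

$$\rho_3(k)=\frac{k^2+5}6,\qquad \rho_4(k)=\frac{k^2+5}6+\frac{(k+1)(k+2)(k+3)}{24}.$$

This count alone does not settle the question, since a solution that recovers part of $c$ satisfies many equations automatically. Our main theorem shows that it gives the right answer in every dimension.

**Theorem 1.** *Let $k\ge1$, $r_1,r_2\ge0$ and $m\ge3$.*

*(a) If $r<\rho_m(k)$, then for generic $F\in\mathcal F$ every solution of (3), and hence of (2), satisfies $Q^{(1)}x^{(1)}=Q^{(2)}x^{(2)}=\Theta c$ with $\Theta$ orthogonal.*

*(b) If $r<\rho_m(k)$ and $m\ge4$, then for **every** $f$ and generic $F\in\mathcal F(f)$, every solution of (3) is private-free.*

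*(c) If $r>\rho_m(k)$, then for generic $F\in\mathcal F$ problem (3) has solutions that are not private-free. If $r=\rho_m(k)$, this happens on a nonempty open cone in $\mathcal F$.*

The proof is in Appendix B. Since $\rho_m(k)\ge m-2$, any dimensions are covered by some finite order. Part (b) places no restriction on the cumulants of the content, and it leads to an exact condition for (2).

**Corollary 1.** *Choose $m\ge4$ with $r<\rho_m(k)$, and fix any law of $c$ with finite $m$th moments. For generic $F\in\mathcal F(f)$, all solutions of (2) are correct **if and only if** $\operatorname{Aut}(c)=\{I\}$. Moreover, $k$ is the largest number of rows for which (2), or (3), is feasible.*

The negative statements are not specific to our criteria. Given a solution of (2), complete each $U_q$ to an orthonormal basis of $E_q$. In these bases we get another model (1) with the same observed laws, for which that solution is correct. A solution of (3) likewise gives another element of $\mathcal F$ with the same observed moments. For small $F$, Lemma 1 at the Gaussian law realizes this element by a model.

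**Stability and Finite Samples.** We measure error by

$$\operatorname{err}(Q)^2=\|\Theta^{(1)}-\Theta^{(2)}\|_{\rm F}^2+\|\Xi^{(1)}\|_{\rm F}^2+\|\Xi^{(2)}\|_{\rm F}^2.$$

If $p^{(1)}$ and $p^{(2)}$ are uncorrelated, this is the CCA loss $\mathbb E\|Q^{(1)}x^{(1)}-Q^{(2)}x^{(2)}\|^2$ on paired data. Under the covariance constraint, $\operatorname{err}(Q)=\|U_1-U_2\|_{\rm F}$.

**Theorem 2.** *(a) Let $r<\rho_m(k)$. For generic $F$ there is $K<\infty$ such that $\operatorname{err}(Q)\le K\|\Phi_F(U)\|$ for all $Q$ satisfying the covariance constraint.*

*Suppose also that moments of order $2m$ are finite, and draw $T$ i.i.d. samples from each modality. If $\widehat Q$ minimizes the norm of the sample cumulant mismatch under the sample covariance constraint, then $\operatorname{err}(\widehat Q)=O_P(T^{-1/2})$.*

*(b) There is an absolute constant $\epsilon_0>0$ with the following property. Let $m=3$ and $n\log^3(2k)\le\epsilon_0k^2$. Let $G$ be a standard Gaussian symmetric $3$-tensor on $\mathbb R^n$, and let $F_q=\tau G|_{E_q}$. With probability at least $1-2e^{-\epsilon_0k^2}$, for all $\tau>0$ and all $Q$ satisfying the covariance constraint,*

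$$\frac{\tau k}{4}\operatorname{err}(Q)\le\|\Phi_F(U)\|\le4\tau k\operatorname{err}(Q). \tag{5}$$

The proof is in Appendix C. By (5), for most directions of the third cumulant, a loss computed without any pairs is globally equivalent to the paired loss. The range of $n$ is optimal up to constants and the logarithm: by Theorem 1(c), the lower bound fails almost surely once $r>(k^2+5)/6$.

## 4 Exact Conditions under Additional Structure

**Independent Private Components.** A common modeling choice makes each $p^{(q)}$ independent of $c$. Such models are not generic in $\mathcal F$. For them we can treat *all* private laws at once, under a condition on the content alone.

**Assumption 1 (Content Rigidity).** We have $\mathbb Ee^{\epsilon\|c\|}<\infty$ for some $\epsilon>0$, and:

- (R1) $u^\top c\overset d=v^\top c$ only when $u=v$.
- (R2) For nonzero $u,v$, the variable $\mathbb E[v^\top c\mid u^\top c]$ is not almost surely zero.

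The assumption is invariant under invertible linear maps. It holds for every centered finite mixture of spherical Gaussians with distinct variances whose means span $\mathbb R^k$. It also holds for every law with an exponential moment whose cumulants through order $4k-1$ are generic (Appendix D).

Say that the private components have a *common marginal* if $v_1^\top p^{(1)}\overset d=v_2^\top p^{(2)}$ for some unit vectors $v_1,v_2$.

**Theorem 3.** *Let Assumption 1 hold. The private components need only have finite second moments.*

*(a) Under arbitrary dependence, every solution of (2) has $U_1=U_2$ on a subspace of dimension at least $k-r$. Thus at least $k-r$ linear forms of $c$ are recovered and aligned.*

*(b) Suppose $r<k$ and each $p^{(q)}$ is independent of $c$. Then all solutions of (2) are correct **if and only if** the private components have no common marginal.*

*(c) For every such $c$ and all $r_1,r_2$ with $r\ge k$, there are private components, independent of $c$ and with no common marginal, for which (2) has an incorrect solution.*

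Part (c) shows that the restriction $r<k$ in (b) is sharp. For larger $r$, the conclusion of Corollary 1 still holds for independent private components whose own cumulants are generic through order $m=kr+\binom k2+3$. This does not need Assumption 1. The proofs are in Appendix D.

**A Few Aligned Pairs.** Suppose $z$ has a density and $L$ aligned pairs are drawn independently. Add to (3) the constraints

$$Q^{(1)}x^{(1)}_\ell=Q^{(2)}x^{(2)}_\ell,\qquad \ell=1,\dots,L. \tag{6}$$

**Theorem 4.** *For generic $F\in\mathcal F$, the following holds almost surely. If $r<\rho_m(k)+L$, every solution of (3) and (6) is correct. If $r>\rho_m(k)+L$, some solution is not private-free.*

The proof is in Appendix E. For comparison, Theorem 3 of [1] uses $k$ pairs together with modality variability, and CCA uses $k+r$ pairs.

## 5 Related Works

*Symmetry and Unpaired Alignment.* Without private components, symmetry of the data law is a known obstruction to alignment. The work [4] excludes it for linear maps through third moments, and [8] gives a symmetry-breaking criterion for metric measure spaces. The work [7] combines Jacobian sparsity with one aligned pair. What is new in Corollary 1 is that generic private components create no further obstruction.

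*Cumulant Matching and Fano Schemes.* Recovering a common marginal by matching cumulant polynomials was proposed in [9] for stationary subspace analysis. Király and Larsen [10], building on Debarre and Manivel [11], found the generic threshold for that problem. We borrow their strategy of sorting candidate solutions by overlap with the true one and then counting dimensions.

Their theorem concerns one projection applied to all distributions, with complex equations that are generic subject to containing a given subspace. It does not apply to the split equations $F_1(t_1)=F_2(t_2)$. Here we must also control the relative rotation of two encoders, allow an arbitrary content law, and construct real spurious solutions at the threshold.

*Dependent Components and Unlinked Data.* The works [12, 13] relax independence in a single linear mixture through zero patterns in cumulant tensors. Theorem 1 assumes no such pattern. Condition (R1) is the identifiability property studied in unlinked linear regression [14]. The proof of Theorem 2(b) uses the chaos-process approach to restricted isometries from [15].

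## 6 Examples

**Size of the Threshold.** The table lists the largest $r$ allowed by Theorem 1(a).

| | $k=2$ | $k=3$ | $k=10$ | $k=256$ |
|---|---|---|---|---|
| $m=3$ | 1 | 2 | 17 | 10,923 |
| $m=4$ | 3 | 7 | 88 | 726,475 |

The real-data experiments of [1] have $k\ge256$ and $r\le2916$. Their dimensions all lie in the third-moment range.

**Identifiability without Modality Variability.** Let $k\ge2$ and $r_1,r_2\ge1$. Take a model with a density that lies outside the exceptional set of Theorem 1(a). Replace it by the standardized empirical law of a large sample. The exceptional set is closed, so the new model is still identifiable.

Its content has neither independent coordinates nor rectangular support. It also violates modality variability. Indeed, choose linear surjections $H_q:E_q\to\mathbb R^k$ with $\ker H_q\ne\mathcal P_q$ that keep the atoms pairwise linearly independent. After composing with an invertible matrix, both send the first atom to the same point $y$. Take a simplex $R\ni y$ with a vertex at $0$, so thin that its dilates miss the images of all other atoms. The stripes $H_q^{-1}(R)$ have positive probability, and their probabilities agree under every dilation.

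## 7 Conclusion

Unaligned SCA is generically identifiable from $m$ moments exactly when $r<\rho_m(k)$, and recovery is then stable. For generic private components, symmetry of the content is the only obstruction to distribution matching. For rigid content and independent private components with $r<k$, the only obstruction is a common private marginal.

**Limitations.** Theorem 1 needs finite higher moments, and we do not give equations for its exceptional set. Some exceptional models may be covered by [1], so the two sets of hypotheses are not nested. The constant in Theorem 2(a) depends on the model. We give no efficient algorithm for the nonconvex problem (3), and we report no experiments.

# Supplementary Material

## A Notation

The space $\mathrm{Pol}(V)$ consists of polynomials on $V$ with terms of degrees $3,\dots,m$. Its dimension is $N(\dim V)$. We identify homogeneous polynomials with symmetric tensors and give them the Frobenius norm. For matrices, $\|\cdot\|$ is the operator norm. We abbreviate $\rho=\rho_m(k)$.

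Linear isometries $\mathbb R^a\to\mathbb R^{a+b}$ form a compact manifold of dimension $ab+\binom a2$. Hence the manifold $\mathcal U$ of pairs $U=(U_1,U_2)$ has dimension $kr+2\binom k2$.

The group $O(k)$ acts freely on $\mathcal U$ by $U\mapsto(U_1O,U_2O)$, preserving $\|\Phi_F(U)\|$. Therefore:

> $(\ast)$ An $O(k)$-invariant semialgebraic subset of $\mathcal U$ of dimension less than $\binom k2$ is empty.

The correct pairs form the orbit of $U^\star=(\iota,\iota)$, where $\iota:\mathbb R^k\to\mathcal C$ is the coordinate inclusion. We often use the identity $\binom k2=\binom s2+s(k-s)+\binom{k-s}2$.

## B Proof of Theorem 1

We first prove Lemma 1 and a counting lemma. We then prove (a) and (b), compute the generic Jacobian rank, and deduce (c).

### B.1 Two lemmas

*Proof of Lemma 1.* Let $y=z$ for the first claim and $y=(p^{(1)},p^{(2)})$ for the second. List the monomials in $z$ of degree at most $m$ that involve a coordinate of $y$. Their expectation vectors form a convex set as the law of $z$ varies, with the law of $c$ held fixed in the second case.

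Suppose the given law is not mapped to an interior point. Then it maximizes $\mathbb E\phi(z)$ for some nonzero linear combination $\phi$ of the listed monomials. Replace $y$ by $y+\epsilon b(z)$, with $b$ bounded, and differentiate at $\epsilon=0$. Since $b$ is arbitrary, $\nabla_y\phi(z)=0$ almost surely. Since $z$ has a density, $\nabla_y\phi\equiv0$. This is impossible, as every listed monomial involves $y$.

All small changes of the listed moments are thus attainable. Moments and cumulants are related by a triangular polynomial bijection, and the cumulants of $c$ depend only on the moments of $c$. Holding the first two moments fixed proves both claims. ∎

**Lemma 2.** *Let $\mathcal S$ be a semialgebraic set and $\mathcal A$ a finite-dimensional affine space. Let $\Psi(U,F)$ be a polynomial map, affine in $F\in\mathcal A$, whose linear part has rank at least $R$ for each $U\in\mathcal S$. Then, for generic $F$, the set $\{U\in\mathcal S:\Psi(U,F)=0\}$ is empty or has dimension at most $\dim\mathcal S-R$.*

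*Proof.* We use the fiber dimension formula for semialgebraic maps, and the fact that a semialgebraic set has the same dimension as its Zariski closure [16, §§2.8, 9.3]. Projecting to $\mathcal S$ shows that $\{\Psi=0\}$ has dimension at most $\dim\mathcal S+\dim\mathcal A-R$. So the $F$ whose fibers have dimension above $\dim\mathcal S-R$ form a semialgebraic set of dimension below $\dim\mathcal A$. Its Zariski closure is proper. ∎

### B.2 Proof of part (a)

**Step 1: Stratification.** For $U\in\mathcal U$, let $S$ be the largest subspace of $\mathbb R^k$ with $U_1S=U_2S$. It exists because this property is preserved by sums. We have $U_qS\subseteq E_1\cap E_2=\mathcal C$, and $U_1|_S=U_2g$ for a unique $g\in O(S)$.

Partition $\mathcal U$ by the value of $s=\dim S$ and by whether $g=I$. The strata are semialgebraic and $O(k)$-invariant. A pair is private-free exactly when $s=k$. Put $\beta=0$ if $g=I$, and $\beta=\binom s2$ otherwise.

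A point of a stratum is specified by:

- the subspace $S$, with $s(k-s)$ parameters;
- the isometry $U_2|_S:S\to\mathcal C$, with $s(k-s)+\binom s2$ parameters;
- the map $g$, with $\beta$ parameters;
- the two extensions to $S^\perp$, with $(k-s)r+2\binom{k-s}2$ parameters.

So the stratum has dimension at most

$$2\binom k2-\binom s2+(k-s)r+\beta. \tag{7}$$

**Step 2: Rank of the equations.** Each $F\in\mathcal F$ is the pair of restrictions of one polynomial on $\mathbb R^n$, namely $F_1+F_2-f$. Hence $F\mapsto\Phi_F(U)$ has the same rank as the map $H\mapsto H\circ U_1-H\circ U_2$ on $\mathrm{Pol}(\mathbb R^n)$. In degree $j$, the adjoint of the latter is

$$\xi\mapsto U_1^{\otimes j}\xi-U_2^{\otimes j}\xi,\qquad \xi\in\mathrm{Sym}^j(\mathbb R^k).$$

Let $\xi$ lie in its kernel, and let $S_\xi$ be the column space of the $k\times k^{j-1}$ flattening of $\xi$. Since $U_q$ is injective, the flattening of $U_q^{\otimes j}\xi$ has column space $U_qS_\xi$. Thus $U_1S_\xi=U_2S_\xi$, which gives $S_\xi\subseteq S$. It follows that $\xi\in\mathrm{Sym}^j(S)$ and $g^{\otimes j}\xi=\xi$.

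We claim that if $g\ne I$, its fixed space in $\mathrm{Sym}^3(S)$ has codimension at least $\binom s2$. If $g=-I$, the fixed space is zero and the claim holds. Otherwise, take a complex eigenbasis $y_1,\dots,y_s$ in which $y_1$ and $y_2$ have different eigenvalues. The cubic monomials in the $y_i$ are an eigenbasis of the complexified $\mathrm{Sym}^3(S)$.

For each of the $\binom{s+1}2$ quadratic monomials $\omega$, at least one of $y_1\omega,y_2\omega$ is not fixed. Select one that is not. A cubic monomial is selected at most twice, and it can be selected twice only if it is one of the $s$ multiples of $y_1y_2$. So at least $\binom{s+1}2-s=\binom s2$ monomials are not fixed, which proves the claim.

Consequently the rank is at least

$$N(k)-N(s)+\beta. \tag{8}$$

**Step 3: Counting.** For $s\ge1$,

$$\rho_m(s)=\frac{s^2+5}6+\sum_{j=4}^m\frac{(s+1)\cdots(s+j-1)}{j!}$$

is increasing in $s$. Hence $N(s)-\binom s2\le s\rho$ for $0\le s\le k$, with equality at $s=k$. By (7), (8) and Lemma 2, for generic $F$ the solutions in each stratum have dimension at most

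$$\binom k2+(k-s)(r-\rho). \tag{9}$$

This bound holds for every $r$. If $r<\rho$, then $(\ast)$ excludes all solutions with $s<k$.

**Step 4: Private-free solutions.** If $s=k$, the restriction of $U_1U_2^\top$ to $\mathcal C$ is an orthogonal symmetry of $f$. Let $\kappa$ be the cubic tensor of $f$, and put

$$v_i=\sum_a\kappa_{iaa},\qquad M_{ij}=\sum_{a,b}\kappa_{iab}\kappa_{jab}.$$

An orthogonal symmetry fixes $v$ and commutes with $M$. It is therefore the identity whenever $\det[v,Mv,\dots,M^{k-1}v]\ne0$. This determinant is a nonzero polynomial in $\kappa$: at $\kappa=\sum_i i\,e_i^{\otimes3}$ it is $k!$ times the Vandermonde determinant of $1^2,\dots,k^2$.

So, for every $r$ and generic $F$, all private-free solutions are correct. With Step 3, this proves (a). ∎

### B.3 Proof of part (b) and Corollary 1

Fix $f$. Put $W_q=U_q^{-1}(\mathcal C)$ and $W=W_1\cap W_2$, and stratify $\mathcal U$ by $w=\dim W$. We must exclude $w<k$.

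Choose $W$, then the two isometries $W\to\mathcal C$, then their extensions. This bounds the dimension of the stratum by

$$w(k-w)+2\binom k2+(k-w)r.$$

Within $\mathcal F(f)$, we may add to each $F_q$ separately any $H_q\in\mathrm{Pol}(E_q)$ that vanishes on $\mathcal C$. The pullbacks under $U_q$ of the private coordinates span the linear forms vanishing on $W_q$. Also, every polynomial on $\mathbb R^k$ is a pullback under $U_q$. So $H_q\circ U_q$ ranges over all elements of $\mathrm{Pol}(\mathbb R^k)$ that vanish on $W_q$.

The ideals of two linear subspaces sum to the ideal of their intersection. Hence the linear part of $F\mapsto\Phi_F(U)$ on $\mathcal F(f)$ has rank $N(k)-N(w)$.

Put $\nu(s)=N(s)/s$. By Lemma 2, for generic $F\in\mathcal F(f)$ the solutions in the stratum have dimension at most

$$\binom k2+(k-w)(r-\rho)-w\Big[\nu(k)-\nu(w)-(k-w)-\frac{k-1}2\Big], \tag{10}$$

where the last term is absent if $w=0$. Since $m\ge4$, for $s\ge2$ we have

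$$\nu(s)-\nu(s-1)\ge\frac{s+1}3+\frac{(s+1)(s+2)}8\ge1+\frac{s-1}2.$$

Summing over $s=w+1,\dots,k$ shows that the bracket in (10) is nonnegative for $1\le w<k$. So (10) is less than $\binom k2$ for all $w<k$, and $(\ast)$ proves (b).

For the corollary, a private-free pair has orthogonal $\Theta^{(q)}$. It solves (2) exactly when $(\Theta^{(2)})^\top\Theta^{(1)}\in\operatorname{Aut}(c)$, which gives the equivalence. Now suppose there were a solution with $k'>k$ rows. Restrict both isometries to a $k$-dimensional subspace of $\mathbb R^{k'}$ whose image under $U_1$ is not $\mathcal C$. The resulting solution contradicts (b). ∎

### B.4 The generic Jacobian

**Lemma 3.** *For generic $F\in\mathcal F$, the kernel of $d\Phi_F$ at $U^\star$ has dimension $\binom k2+k\max(r-\rho,0)$. Near $U^\star$, the solutions form a manifold of this dimension.*

*Proof.* Let $\mathcal G=\mathrm{Pol}(E_1)\times\mathrm{Pol}(E_2)$, with no agreement on $\mathcal C$ required. For each $U$, the map $F\mapsto\Phi_F(U)$ sends $\mathcal G$ onto $\mathrm{Pol}(\mathbb R^k)$. So

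$$\mathcal I=\{(U,F)\in\mathcal U\times\mathcal G:\Phi_F(U)=0\}$$

is a smooth vector bundle over $\mathcal U$. Its fiber over $U^\star$ is $\mathcal F$. For the projection $\pi:\mathcal I\to\mathcal G$, the kernel of $d\pi$ at $(U,F)$ is the kernel of $d\Phi_F$ at $U$. Let $e$ be the minimum of its dimension over $\mathcal I$.

The group $O(E_1)\times O(E_2)$ acts on $\mathcal I$ by $(U_q,F_q)\mapsto(R_qU_q,F_q\circ R_q^{-1})$. The action preserves the kernel dimension and is transitive on $\mathcal U$. So the minimum is attained at $(U^\star,F)$ for some $F\in\mathcal F$. A nonvanishing minor shows that it is attained for generic $F\in\mathcal F$.

Near such a point $\pi$ has constant rank, so its fiber is a manifold of dimension $e$. By (9), $e\le\binom k2+k\max(r-\rho,0)$. In the other direction, the orbit of $U^\star$ gives $e\ge\binom k2$. Rank-nullity gives $e\ge\dim\mathcal U-N(k)=\binom k2+k(r-\rho)$. ∎

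### B.5 Proof of part (c)

Let $r>\rho$. For generic $F$, Lemma 3 gives a solution manifold of dimension greater than $\binom k2$. By Step 4, the private-free solutions form one orbit of dimension $\binom k2$. So other solutions exist.

Now let $r=\rho$. By Lemma 3, we can choose $F\in\mathcal F$ with $d\Phi_F$ surjective at $U^\star$. Since $r\ge(k^2+5)/6>k-1$, we can write $k=a_1+a_2$ with $0\le a_q\le r_q$. Form $U_1'$ from $\iota$ by replacing its first $a_1$ columns with distinct coordinate vectors of $\mathcal P_1$. Form $U_2'$ by replacing the last $a_2$ columns with distinct coordinate vectors of $\mathcal P_2$.

A monomial of degree at least three in $t_1,\dots,t_k$ has degree at least two in the first $a_1$ variables or in the last $a_2$. For the corresponding $q$, it equals $H\circ U_q'$, where $H$ is a monomial on $E_q$ of degree at least two in the private variables. Adding a multiple of $H$ to $F_q$ changes neither its values nor its first derivatives on $\mathcal C$.

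We can therefore cancel $\Phi_F(U')$ one monomial at a time. This produces $F\in\mathcal F$ with $\Phi_F(U')=0$ and with $d\Phi_F$ still surjective at $U^\star$.

Apply an element of $O(E_1)\times O(E_2)$ that sends $U'$ to $U^\star$. It sends $F$ to some $F''\in\mathcal F$. It sends $U^\star$ to a solution $U''$ for $F''$ at which the derivative is surjective. Some $U_q'$ has range different from $\mathcal C$, so $U''$ is not private-free.

By the implicit function theorem, every element of $\mathcal F$ near $F''$ has a solution near $U''$, which is not private-free either. Multiplying $F$ by a positive scalar does not change its solutions, so we obtain an open cone. ∎

## C Proof of Theorem 2

### C.1 Proof of part (a)

By Theorem 1(a), the zero set of $\Phi_F$ is the compact orbit $\mathcal O$ of $U^\star$. By Lemma 3 and equivariance, $d\Phi_F$ is injective on each normal space of $\mathcal O$. Taylor's theorem then bounds $\|\Phi_F(U)\|$ below by a positive multiple of $\operatorname{dist}(U,\mathcal O)$ in a tubular neighborhood. Compactness gives such a bound elsewhere. Since $\|U_1-U_2\|_{\rm F}\le\sqrt2\operatorname{dist}(U,\mathcal O)$, the constant $K$ exists.

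Let $\widehat\Sigma_q$ be the sample covariance of $z^{(q)}$. It is invertible with probability tending to one. The sample constraint then says that $Q^{(q)}A^{(q)}=U_q^\top\widehat\Sigma_q^{-1/2}$ on $E_q$, for some $U\in\mathcal U$. The sample objective is $\|\Phi_{\widehat F}(U)\|$, where $\widehat F_q$ is the sample cumulant polynomial of $\widehat\Sigma_q^{-1/2}z^{(q)}$.

Both $\widehat\Sigma_q^{-1/2}$ and $\widehat F_q$ are smooth functions of sample moments that have finite variance. Hence $\widehat\Sigma_q^{-1/2}-I$ and $\eta=\sum_q\|\widehat F_q-F_q\|$ are $O_P(T^{-1/2})$. For the minimizer $\widehat U$,

$$\|\Phi_F(\widehat U)\|\le\|\Phi_{\widehat F}(\widehat U)\|+\eta\le\|\Phi_{\widehat F}(U^\star)\|+\eta\le2\eta.$$

Thus $\operatorname{err}(\widehat Q)\le2K\eta+O_P(T^{-1/2})=O_P(T^{-1/2})$. ∎

### C.2 Proof of part (b)

Here $C$ denotes an absolute constant that may change from line to line. We use the following result.

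**Chaos bound** [15, Theorem 3.1]. *Let $\mathcal B$ be a set of matrices with Frobenius norms at most $a$ and operator norms at most $b$. Suppose Talagrand's functional satisfies $\gamma_2(\mathcal B,\|\cdot\|)\le\gamma$. For a standard Gaussian vector $G$ and $t>0$,*

$$\sup_{B\in\mathcal B}\big|\|BG\|^2-\|B\|_{\rm F}^2\big|\le C(\gamma^2+\gamma a+ab)+t$$

*with probability at least $1-2\exp\big(-C^{-1}\min\{t^2/(b^2(\gamma+a)^2),\ t/b^2\}\big)$.*

**Step 1: The mean.** We may take $\tau=1$. Let $\delta=\|U_1-U_2\|_{\rm F}$. The case $\delta=0$ is trivial, so assume $0<\delta\le2\sqrt k$. Set $X_q=U_1U_q^\top$ and

$$B_U=(X_1^{\otimes3}-X_2^{\otimes3})/\delta\quad\text{on }\mathrm{Sym}^3(\mathbb R^n).$$

Since $U_1^{\otimes3}$ is an isometry, $\|\Phi_F(U)\|=\delta\|B_UG\|$. We have $\|X_q\|=1$, $\|X_q\|_{\rm F}=\sqrt k$ and $\|X_1-X_2\|_{\rm F}=\delta$. Telescoping gives $\|B_U\|\le3$ and $\|B_U\|_{\rm F}\le3k$.

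Put $\theta_j=\operatorname{tr}[(U_1^\top U_2)^j]$, so that $|\theta_j|\le k$ and $k-\theta_1=\delta^2/2$. The trace of $(U_1^\top U_2)^{\otimes3}$ on $\mathrm{Sym}^3(\mathbb R^k)$ is $(\theta_1^3+3\theta_1\theta_2+2\theta_3)/6$. Therefore

$$\delta^2\|B_U\|_{\rm F}^2=\frac{(k^3-\theta_1^3)+3(k^2-\theta_1\theta_2)+2(k-\theta_3)}3\ge\frac{k-\theta_1}3\cdot\frac{3k^2}4=\frac{k^2\delta^2}8. \tag{11}$$

**Step 2: Entropy.** Let $\Pi$ be the orthogonal projector onto $\mathcal C$. The $\mathcal P_1$ rows of $U_1$ and of $U_1-U_2$ coincide, so

$$\|X_1-\Pi\|_{\rm F}^2=2\|(I-\Pi)U_1\|_{\rm F}^2\le2\delta^2.$$

Hence $D_q=(X_q-\Pi)/\delta$ has rank at most $2k$ and Frobenius norm at most $3$. We have $B_U=\Lambda(\delta,D_1)-\Lambda(\delta,D_2)$, where, writing $X=\Pi+\delta D$,

$$\Lambda(\delta,D)=\frac{X^{\otimes3}-\Pi^{\otimes3}}\delta=D\otimes X\otimes X+\Pi\otimes D\otimes X+\Pi\otimes\Pi\otimes D.$$

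Take two pairs $(\delta,D)$ and $(\delta',D')$ arising in this way, with $\delta\le\delta'$. By convexity, $\|\Pi+\delta D'\|\le1$. Use the first expression for $\Lambda$ to change $D$, and the second to change $\delta$. This gives

$$\|\Lambda(\delta,D)-\Lambda(\delta',D')\|\le3\|D-D'\|+27|\delta-\delta'|.$$

Discarding the singular values of $D$ below $u$ leaves a matrix of rank at most $j=\lfloor\min(2k,9/u^2)\rfloor$. Such a matrix is a product of $n\times j$ and $j\times n$ matrices of operator norm at most $\sqrt3$. Volumetric nets for the two factors give an operator-norm $u$-net of size $(C/u)^{2nj}$. A $u$-net for $\delta$ has size at most $C\sqrt k/u$.

The operator-norm covering numbers of $\mathcal B=\{B_U\}$ therefore satisfy

$$\log\mathcal N(u)\le Cn\min(k,u^{-2})\log(C/u),\qquad 0<u\le3.$$

Dudley's bound, with the integral split at $k^{-1/2}$, yields

$$\gamma_2(\mathcal B,\|\cdot\|)\le C\int_0^3\sqrt{\log\mathcal N(u)}\,du\le C\sqrt n\log^{3/2}(2k)\le C\sqrt{\epsilon_0}\,k.$$

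**Step 3: Conclusion.** Apply the chaos bound with $a=3k$, $b=3$ and $t=k^2/32$. Since $n\ge k$, a small $\epsilon_0$ forces $k$ to be large. For small enough $\epsilon_0$, the deviation is thus at most $k^2/16$ with probability at least $1-2e^{-\epsilon_0k^2}$. By (11) and $\|B_U\|_{\rm F}\le3k$, we get $k^2/16\le\|B_UG\|^2\le10k^2$ for all $U$. This implies (5). ∎

## D Proof of Theorem 3

### D.1 Proof of part (a)

The space $W=\ker(\Xi^{(1)})^\top\cap\ker(\Xi^{(2)})^\top$ has dimension at least $k-r$. For $a\in W$, criterion (2) gives $a^\top\Theta^{(1)}c\overset d=a^\top\Theta^{(2)}c$. By (R1), $(\Theta^{(1)})^\top a=(\Theta^{(2)})^\top a$. That is, $U_1a=U_2a$. ∎

### D.2 Proof of part (b)

If there is a common marginal, the vectors $(c_1,\dots,c_{k-1},v_q^\top p^{(q)})$ have identity covariance and the same law. They give an incorrect solution.

Conversely, take any solution and write $y_q=\Theta^{(q)}c+\Xi^{(q)}p^{(q)}$. Since $r<k$, there is a unit vector $a\in W$. By (a), $a^\top y_1=a^\top y_2=u^\top c$ for a unit vector $u$. For every bounded measurable $\phi$, independence and centering give

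$$\mathbb E[y_q\,\phi(a^\top y_q)]=\Theta^{(q)}\,\mathbb E[c\,\phi(u^\top c)].$$

The left side depends only on the law of $y_q$. Hence $(\Theta^{(1)}-\Theta^{(2)})\,\mathbb E[c\mid u^\top c]=0$ almost surely. Applying (R2) to each row shows that $\Theta^{(1)}=\Theta^{(2)}=:\Theta$.

The characteristic function of $y_q$ is the product of those of $\Theta c$ and $\Xi^{(q)}p^{(q)}$. The first factor is real-analytic and equals $1$ at the origin, so it is nonzero on a dense set. Cancelling it and using continuity gives $\Xi^{(1)}p^{(1)}\overset d=\Xi^{(2)}p^{(2)}$.

Comparing variances shows that $\|(\Xi^{(1)})^\top t\|=\|(\Xi^{(2)})^\top t\|$ for every $t$. If this norm is ever positive, normalizing the two vectors gives a common marginal. So in the absence of a common marginal, both $\Xi^{(q)}$ vanish and the solution is correct. ∎

### D.3 Proof of part (c)

Split $c=(c',c'')$ into blocks of sizes $a_1\le r_1$ and $a_2\le r_2$. Let $p^{(1)}$ consist of a copy $\tilde c'$ of $c'$ and $r_1-a_1$ standardized variables with infinite third absolute moment. Let $p^{(2)}$ consist of a copy $\tilde c''$ of $c''$ and $r_2-a_2$ standardized variables with finite third absolute moment and infinite fourth moment. Take $c$, the two copies and all the extra variables mutually independent.

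Then $(\tilde c',c'')\overset d=(c',\tilde c'')$, which gives an incorrect solution.

Suppose that $v_1^\top p^{(1)}\overset d=v_2^\top p^{(2)}$. A sum of independent variables has a finite absolute moment of a given order only if each summand does. Third moments force $v_1$ to vanish on the extra variables. Fourth moments then force the same for $v_2$. What remains is an equality in law between a linear form of $c'$ and one of $c''$. By (R1), both are zero. So there is no common marginal. ∎

### D.4 The remaining claims of Section 4

*Gaussian mixtures are rigid.* Let $c\sim\sum_iw_i\mathcal N(\mu_i,\sigma_i^2I)$, with positive weights, distinct $\sigma_i$ and spanning means. For $u\ne0$, the components of $u^\top c$ have distinct variances, in an order that does not depend on $u$. Finite univariate Gaussian mixtures are identifiable. So $u^\top c\overset d=v^\top c$ forces $u^\top\mu_i=v^\top\mu_i$ for all $i$, which proves (R1).

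For (R2), consider

$$\mathbb E[v^\top c\,e^{su^\top c}]=\sum_iw_i(v^\top\mu_i+s\sigma_i^2v^\top u)\,e^{su^\top\mu_i+s^2\sigma_i^2\|u\|^2/2}.$$

If $\mathbb E[v^\top c\mid u^\top c]=0$, this vanishes for all $s$. The exponentials have distinct quadratic growth rates, so each prefactor vanishes. Hence $v^\top\mu_i=0$ for all $i$, and $v=0$.

*Generic contents are rigid.* Take $m=4k-1$, and let $f_j$ be the degree-$j$ part of $f$. Since $c$ has identity covariance, it suffices to consider pairs of unit vectors $(u,v)$. These form a set of dimension $2k-2$.

A failure of (R1) gives $u\ne v$ with $f_j(u)=f_j(v)$ for all $j$. This is a nontrivial linear condition in each of the $2k-1$ odd degrees. A failure of (R2) gives $v^\top\nabla f_j(u)=0$ for all $j$, by differentiating the cumulant generating function. This is nontrivial in each of the $4k-3$ degrees. Both counts exceed $2k-2$, so Lemma 2 excludes both failures for generic $f$.

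*Generic independent private components.* Here $F_q=f+H_q$, where $f$ is fixed and $H_q\in\mathrm{Pol}(\mathcal P_q)$ is free. If $U$ is not private-free, then $\Xi^{(q)}\ne0$ for some $q$, and $H_q\mapsto H_q\circ(\Xi^{(q)})^\top$ is nonzero in every degree. The equations therefore have rank at least $m-2>kr+\binom k2$. By Lemma 2 and $(\ast)$, all solutions are private-free for generic $(H_1,H_2)$. The proof of Corollary 1 then applies. ∎

## E Proof of Theorem 4

Let $z_\ell\in\mathbb R^n$ be the latent vector of the $\ell$th pair. Constraint (6) says that the linear form $t\mapsto z_\ell^\top t$ has equal pullbacks under $U_1$ and $U_2$. A linear form on $\mathbb R^n$ is the same as a pair of linear forms on $E_1,E_2$ that agree on $\mathcal C$. So (3) and (6) together take the form (4), once $\mathrm{Pol}(V)$ is replaced by $\mathrm{Pol}(V)\oplus(V^*)^L$.

This replaces $N(s)$ by $N(s)+Ls$, and $\rho_m(s)$ by the increasing function $\rho_m(s)+L$. The flattening argument in Step 2 of Appendix B.2 holds for $j=1$ as well, with $S_\xi$ the span of $\xi$. The bound involving $\beta$ and Step 4 use only the cubic part, which is unchanged.

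Thus Appendix B.2, Lemma 3 and the first paragraph of Appendix B.5 apply with $\rho=\rho_m(k)+L$. They give both claims outside the zero set of a nonzero polynomial in $(F,z_1,\dots,z_L)$. For generic $F$, this polynomial remains nonzero as a function of $(z_1,\dots,z_L)$. Since $z$ has a density, it is almost surely nonzero at the sampled pairs. ∎
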